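# A SHORT PROOF OF RAPID MIXING UNDER A MATRIX NORM CONDITION

Claude

*Autonomous unpublished manuscript*

Dyer, Goldberg and Jerrum bounded the mixing times of random update and systematic scan Glauber dynamics on a finite spin system whose dependency matrix $R$ has norm less than 1 in some submultiplicative norm. We give a short proof of their theorem that uses no eigenvectors, no perturbation of $R$ and no change of norm. The main step is that, after $t$ scans, the disagreement probabilities of two coupled chains are at most the column sums of $R^t$. The resulting bounds are nonasymptotic and slightly stronger than the original ones. We also give direct proofs of their refinement for symmetric $R$ with zero diagonal, and of their density bound on the spectral norm of a symmetric nonnegative matrix.

## 1. Introduction

In a *spin system*, each of $n$ *sites* carries one of finitely many *spins*, and we wish to sample from a distribution $\pi$ on the resulting *configurations*. *Glauber dynamics* does this by repeatedly resampling the spin at one site in a way that preserves $\pi$. In *random update* dynamics the site is chosen uniformly at random. In *systematic scan* dynamics the sites are visited in a fixed order, and time is counted in complete scans.

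A *dependency matrix* $R$ records, in entry $(i,j)$, an upper bound on the effect that the spin at $i$ can have on an update at $j$. Conditions on the column sums and row sums of $R$ go back to Dobrushin [4] and to Dobrushin and Shlosman [5]. Dyer, Goldberg and Jerrum [6] studied systematic scan under these conditions, and Hayes [10] treated the spectral norm. Dyer, Goldberg and Jerrum [7] then showed that any matrix norm will do. We prove their result in the following form. Here $J_n$ is the norm of the $n\times n$ all-ones matrix and $0<\varepsilon<1$. The other definitions are in Section 2.

**THEOREM 1.** *Suppose that a dependency matrix $R$ satisfies $\|R\|\le\mu<1$ in some matrix norm. Then random update Glauber dynamics has mixing time*

$$\tau_{\rm r}(\varepsilon)\le\big\lceil n(1-\mu)^{-1}\ln(J_n/\varepsilon)\big\rceil .$$

**THEOREM 2.** *Under the same hypothesis, systematic scan Glauber dynamics has mixing time*

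$$\tau_{\rm s}(\varepsilon)\le\big\lceil (1-\mu)^{-1}\ln(J_n/\varepsilon)\big\rceil .$$

The corresponding statements in [7] are Lemmas 1 and 2. They hold asymptotically as $n\to\infty$, and have $(1-\mu)^{-1}J_n$ in place of $J_n$ inside the logarithm. Since $J_n\ge n$, rounding is asymptotically negligible, so Theorems 1 and 2 imply them. The sharper form was already obtained in [7] for random update with an operator norm, and for systematic scan with the maximum column sum norm.

We also recover the third result stated in the introduction of [7].

**THEOREM 3.** *Suppose that a dependency matrix $R$ is symmetric, has zero diagonal, and has spectral norm $\lambda<1$. Then, for every $0<\eta<1$,*

$$\tau_{\rm s}(\varepsilon)\le\left\lceil\frac{1-\lambda/2}{(1-\eta)(1-\lambda)}\,\ln\frac{n}{\eta(1-\lambda)\varepsilon}\right\rceil .$$

With $\eta=1/\ln n$, this bound is asymptotic to $(1-\lambda/2)(1-\lambda)^{-1}\ln((1-\lambda)^{-1}n/\varepsilon)$, which is Lemma 3 of [7].

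### 1.1. The method and earlier work

The difficulty with a scan is that each update sees a mixture of old and new spins. The proof in [7] describes a scan by a product $\vec R$ of $n$ single-site matrices, and controls this product with a positive vector that $R$ contracts. To find such a vector, it compares the norm with the spectral radius, perturbs $R$ to make it irreducible, and applies the Perron–Frobenius theorem. It then bounds the smallest entry of the vector, passes to a weighted norm, transfers the contraction from $R$ to $\vec R$, and tunes the perturbation.

We omit all of these steps. Instead we prove a bound that holds *at every moment after* the $t$th scan. Such a bound applies to old and new spins alike, so each further scan multiplies it by $R$. The induction starts from the fact that probabilities never exceed 1. The norm is used only at the end, through the identity $\mathbf JA\mathbf J=(\mathbf 1^{\rm T}A\mathbf 1)\mathbf J$.

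The ingredients have precedents. The one-step coupling inequality (Lemma 5) and the recursion it gives for random update are standard; see [7, 10, 12]. Our induction is a dynamic counterpart of the "method of estimates" of Dobrushin [4] and Föllmer [8] (see also [9], Chapter 8). That method compares two equilibrium measures by repeatedly applying the dependency matrix to a vector of bounds. The induction is also the usual way to prove convergence of asynchronous iterations in numerical analysis [1, 3]. Our contribution is to observe that it applies to the coupled scan and makes the machinery above unnecessary.

Among later works, Mitliagkas and Mackey [12] handle general update orders, again through products of single-site matrices. Blanca and Rafid [2] prove that $O(\log n)$ heat bath scans suffice under approximate tensorization of entropy, together with assumptions on degrees, marginals and connectivity. Those assumptions are not made here.

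Theorems 1 and 2 are proved in Section 3.1, and Theorem 3 in Section 3.2. Section 4, which is not needed for these proofs, treats the application to sparse graphs.

## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$. Let $\mathbf 1$ be the column $n$-vector of ones, let $\mathbf J=\mathbf 1\mathbf 1^{\rm T}$, and let $I$ be the identity matrix. All other vectors are rows. Inequalities between vectors are entrywise, and they are preserved under multiplication by a nonnegative matrix.

### 2.1. Matrix norms

A *matrix norm* is a norm on the real $n\times n$ matrices that satisfies $\|AB\|\le\|A\|\|B\|$. We do not assume that $\|I\|=1$. Put $J_n=\|\mathbf J\|$. Two examples are the maximum absolute column sum $\|\cdot\|_1$ and the spectral norm $\|\cdot\|_2$, and both have $J_n=n$.

**LEMMA 4.** *Let $\|R\|\le\mu$ and $0\le h\le1$, and put $A=(1-h)I+hR$. Then, for every integer $t\ge0$,*

$$\mathbf 1^{\rm T}A^t\mathbf 1\le J_n(1-h+h\mu)^t .$$

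PROOF. Every matrix $B$ satisfies $\|BA\|\le(1-h)\|B\|+h\|BR\|\le(1-h+h\mu)\|B\|$. Hence $\|\mathbf JA^t\|\le J_n(1-h+h\mu)^t$. Taking norms in $(\mathbf 1^{\rm T}A^t\mathbf 1)\mathbf J=(\mathbf JA^t)\mathbf J$ and dividing by $J_n$ gives $\mathbf 1^{\rm T}A^t\mathbf 1\le\|\mathbf JA^t\|$. □

The case $t=0$ shows that $J_n\ge n$.

### 2.2. Random update and systematic scan

The setting is that of [7]. Configurations are elements of $[q]^n$. An *update at site $j$* replaces the spin $x_j$ of the current configuration $x$ by a sample from a distribution $\nu_j(x)$ on $[q]$, and leaves the other spins alone. We assume that each of these $n$ updates preserves $\pi$.

Let $\mathrm d_{\rm TV}$ denote total variation distance. A *dependency matrix* is a nonnegative matrix $R=(\varrho_{ij})$ such that, for all $i,j\in[n]$,

$$\mathrm d_{\rm TV}(\nu_j(x),\nu_j(y))\le\varrho_{ij}\qquad\text{whenever $x$ and $y$ differ only at site $i$.}$$

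Its diagonal need not vanish.

A transition of random update dynamics updates one uniformly chosen site. A transition of systematic scan updates the sites $1,\dots,n$ in turn. Let $d_{\rm r}(t)$ and $d_{\rm s}(t)$ be the respective total variation distances from $\pi$ after $t$ transitions, maximized over the initial configuration. The mixing times $\tau_{\rm r}(\varepsilon)$ and $\tau_{\rm s}(\varepsilon)$ are the least $t$ for which these distances are at most $\varepsilon$.

We use one standard fact ([11], Proposition 4.7). The total variation distance between two distributions on a finite set is the minimum, over all couplings, of the probability that the two samples differ. A coupling that attains the minimum is called *maximal*.

## 3. Mixing under a norm condition

### 3.1. Coupling

Run two copies of the dynamics, with $X_0$ an arbitrary configuration and $Y_0$ drawn from $\pi$. At each step, update the same site in both copies and couple the two new spins maximally. Let $(X_s,Y_s)$ be the pair after $s$ single-site updates, and define the row vector $p_s$ by

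$$p_s(i)=\Pr\big(X_s(i)\ne Y_s(i)\big).$$

Since $Y_s$ has distribution $\pi$ for every $s$,

$$\mathrm d_{\rm TV}(X_s,\pi)\le\Pr(X_s\ne Y_s)\le p_s\mathbf 1. \tag{1}$$

**LEMMA 5.** *If site $j$ is updated at step $s$, then $p_s(j)\le(p_{s-1}R)(j)$, and $p_s(i)=p_{s-1}(i)$ for $i\ne j$. (For random update, $p_s$ is here conditioned on the choice of $j$.)*

PROOF. Given $(X_{s-1},Y_{s-1})=(x,y)$, the new spins at $j$ differ with probability $\mathrm d_{\rm TV}(\nu_j(x),\nu_j(y))$. Change $x$ into $y$ one site at a time. By the triangle inequality, this probability is at most $\sum_{i:\,x_i\ne y_i}\varrho_{ij}$. Averaging over $(x,y)$, which is independent of the choice of $j$, gives the first claim. No other spin changes. □

PROOF OF THEOREM 1. Let $A=(1-\frac1n)I+\frac1nR$. Averaging Lemma 5 over the chosen site gives $p_s\le p_{s-1}A$, so $p_t\le\mathbf 1^{\rm T}A^t$. By (1) and Lemma 4 with $h=1/n$,

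$$d_{\rm r}(t)\le J_n\Big(1-\frac{1-\mu}{n}\Big)^t\le J_ne^{-(1-\mu)t/n}.$$

This is at most $\varepsilon$ once $t\ge n(1-\mu)^{-1}\ln(J_n/\varepsilon)$. □

The next lemma is the key step. It makes no assumption on the size of $R$.

**LEMMA 6.** *For systematic scan, $p_s\le\mathbf 1^{\rm T}R^t$ for all integers $t\ge0$ and all $s\ge tn$.*

PROOF. We use induction on $t$. The case $t=0$ says that probabilities are at most 1. Assume the claim for $t$, and fix $s\ge(t+1)n$ and a site $j$. Let $r\le s$ be the most recent step at which $j$ was updated. Then $r>s-n$, so $r-1\ge tn$. By Lemma 5 and the inductive hypothesis,

$$p_s(j)=p_r(j)\le(p_{r-1}R)(j)\le(\mathbf 1^{\rm T}R^{t+1})(j).\qquad\square$$

PROOF OF THEOREM 2. By (1), Lemma 6, and Lemma 4 with $h=1$,

$$d_{\rm s}(t)\le\mathbf 1^{\rm T}R^t\mathbf 1\le J_n\mu^t\le J_ne^{-(1-\mu)t}. \tag{2}$$

This is at most $\varepsilon$ once $t\ge(1-\mu)^{-1}\ln(J_n/\varepsilon)$. □

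REMARK 1. Lemma 6 cannot be obtained by bounding the scan matrix $\vec R$ of [7], since $\mathbf 1^{\rm T}\vec R\le\mathbf 1^{\rm T}R$ can fail. The vector $\mathbf 1^{\rm T}\vec R$ is obtained from $v=\mathbf 1^{\rm T}$ by replacing $v(j)$ with $(vR)(j)$ for $j=1,\dots,n$ in turn. Take $n=4$ and $\varrho_{31}=\varrho_{41}=\varrho_{12}=\frac23$, with all other entries zero. Every row sum is less than 1, yet

$$\mathbf 1^{\rm T}\vec R=(\tfrac43,\tfrac89,0,0),\qquad \mathbf 1^{\rm T}R=(\tfrac43,\tfrac23,0,0).$$

The matrix product passes the useless bound $\frac43$ from site 1 to site 2. Lemma 6 uses the bound 1 instead.

REMARK 2. The proof of (2) applies to any fixed sequence of updates that splits into $t$ consecutive rounds, each visiting every site at least once. The order may change from round to round.

EXAMPLE 1. The bound $J_n\mu^t$ in (2) cannot be improved by a constant factor in general. Let each update keep the old spin with probability $\mu$, and otherwise choose a uniform spin. Then $\pi$ is uniform, and we may take $R=\mu I$ and the norm $\|\cdot\|_1$, so $J_n=n$. Start with all spins equal to 1. After $t$ scans, some spin equals 1 with probability at least $1-(1-\mu^t)^n$. Under $\pi$ this event has probability at most $n/q$. Thus $d_{\rm s}(t)\ge1-e^{-n\mu^t}-n/q$. The ratio of this to $n\mu^t$ is arbitrarily close to 1 if we first choose $t$ large and then $q$ large.

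### 3.2. Symmetric matrices with zero diagonal

As in [7], the gain in this case comes from the fact that each triangle of $R$ contributes half of its quadratic form. We apply this directly to a weighted sum of the disagreement vectors. Write $|w|$ for Euclidean length.

PROOF OF THEOREM 3. Write $R=U+U^{\rm T}$ with $U$ strictly upper triangular. Let $b_k=p_{kn}$ be the disagreement vector after $k$ scans. When site $j$ is updated in scan $k$, the earlier sites have their values from scan $k$, and the later sites have theirs from scan $k-1$. So Lemma 5 gives

$$b_k\le b_kU+b_{k-1}U^{\rm T}. \tag{3}$$

Put $\sigma=\lambda/(2-\lambda)$. Fix $\theta>\sigma$ and $t\ge1$, and let $w=\sum_{k=1}^t\theta^{-k}b_k$. Multiply (3) by $\theta^{1-k}$, sum over $k\in[t]$, and use $b_0\le\mathbf 1^{\rm T}$ to obtain

$$\theta w\le\theta wU+(w+\mathbf 1^{\rm T})U^{\rm T}.$$

Now multiply on the right by the nonnegative vector $w^{\rm T}$. We have

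$$wUw^{\rm T}=wU^{\rm T}w^{\rm T}=\tfrac12wRw^{\rm T}\le\tfrac12\lambda|w|^2,\qquad \mathbf 1^{\rm T}U^{\rm T}w^{\rm T}\le\mathbf 1^{\rm T}Rw^{\rm T}\le\lambda\sqrt n\,|w|,$$

and therefore

$$\big(\theta-\tfrac12(1+\theta)\lambda\big)|w|^2\le\lambda\sqrt n\,|w|.$$

The coefficient on the left equals $(1-\lambda/2)(\theta-\sigma)$, so $|w|\le2\sigma\sqrt n/(\theta-\sigma)$. Since $b_t\le\theta^tw$, inequality (1) gives

$$d_{\rm s}(t)\le\theta^t\sqrt n\,|w|\le\frac{2\sigma n\,\theta^t}{\theta-\sigma}.$$

Take $\theta=\sigma+\eta(1-\sigma)=1-(1-\eta)(1-\sigma)$. Using $2\sigma/(1-\sigma)=\lambda/(1-\lambda)$ and $1-\sigma=(1-\lambda)/(1-\lambda/2)$, we get

$$d_{\rm s}(t)\le\frac{n}{\eta(1-\lambda)}\exp\Big(-\frac{(1-\eta)(1-\lambda)}{1-\lambda/2}\,t\Big),$$

and the theorem follows. □

## 4. Application to coloring sparse graphs

The applications in [7] rest on an estimate of the spectral norm in terms of the *maximum density*

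$$\kappa(R)=\max_{\emptyset\ne S\subseteq[n]}\frac1{2|S|}\sum_{i,j\in S}\varrho_{ij}.$$

It is Theorem 44 of that paper, where it is derived from an orientation theorem of Frank and Gyárfás. It also follows from the familiar level-set argument for discrete Cheeger inequalities (see, for example, Mohar [13]), as we now show.

**THEOREM 7.** *Let $R$ be symmetric and nonnegative, with $\kappa=\kappa(R)$ and $\alpha=\|R\|_1$. Then $\|R\|_2\le2\sqrt{\kappa(\alpha-\kappa)}$.*

PROOF. Since $R$ is symmetric and nonnegative, $\|R\|_2=xRx^{\rm T}$ for some nonnegative unit vector $x$. Put

$$a=\sum_{i,j}\varrho_{ij}\min(x_i,x_j)^2,\qquad b=\sum_{i,j}\varrho_{ij}\max(x_i,x_j)^2 .$$

Then $a+b=\sum_{i,j}\varrho_{ij}(x_i^2+x_j^2)\le2\alpha$. With $S_u=\{i:x_i^2>u\}$,

$$a=\int_0^\infty\sum_{i,j\in S_u}\varrho_{ij}\,du\le2\kappa\int_0^\infty|S_u|\,du=2\kappa .$$

Also $2\kappa\le\alpha$, because every column sum is at most $\alpha$. By the Cauchy–Schwarz inequality, and since $a(2\alpha-a)$ increases with $a$ on $[0,\alpha]$,

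$$(xRx^{\rm T})^2\le ab\le a(2\alpha-a)\le4\kappa(\alpha-\kappa).\qquad\square$$

Let $G$ be a simple graph on $[n]$ with maximum degree $\Delta$, and let $q>\Delta$. A *heat bath* update for $q$-colorings gives a vertex a uniformly random color among those absent from its neighbors. This preserves the uniform distribution on proper colorings.

**COROLLARY 8.** *Let $\kappa$ be the maximum density of the adjacency matrix of $G$, and let $\psi=2\sqrt{\kappa(\Delta-\kappa)}$. If $q>\Delta+\psi$ and $\mu=\psi/(q-\Delta)$, then heat bath dynamics for $q$-colorings of $G$ satisfies*

$$\tau_{\rm r}(\varepsilon)\le\lceil n(1-\mu)^{-1}\ln(n/\varepsilon)\rceil,\qquad \tau_{\rm s}(\varepsilon)\le\lceil(1-\mu)^{-1}\ln(n/\varepsilon)\rceil .$$

PROOF. An update at $j$ depends only on the colors of the neighbors of $j$. Let $C$ and $C'$ be the sets of colors available at $j$ in two configurations that differ at one neighbor, labeled so that $|C|\ge|C'|$. The uniform distributions on these sets are at distance $|C\setminus C'|/|C|\le1/(q-\Delta)$. Hence the adjacency matrix divided by $q-\Delta$ is a dependency matrix. Its spectral norm is at most $\mu$ by Theorem 7. Apply Theorems 1 and 2 with $J_n=n$. □
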